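# Dense higher-order Hopfield networks as self-decoders for general linear codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The parity checks of a linear code define a higher-order Hopfield network whose ground states are the codewords. For expander codes, the network also corrects errors by descending its energy. Chaudhuri and Fiete argued heuristically that descent fails when the checks are dense. We ask whether the obstacle is the code itself or only the choice of checks, and show that it is the choice of checks. Every even binary linear code of large length $N$ and distance $d\ge\log^4N$ has polynomially many positively weighted checks on which energy descent corrects any $\Omega(d)$ errors, in any update order. There are no hidden neurons and no clamping. General codes require long weights in our construction, but several algebraic families need only unit weights. In particular, there are asymptotically good codes in which every nonzero check involves $\Omega(N)$ bits, and yet ordinary bit flipping on a polynomial-size parity-check matrix corrects $\Omega(N)$ adversarial errors.

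## 1 Introduction

An associative memory has to hold its stored states and also return to them after a perturbation [1]. For the codewords of a linear code, the first task is easy: assign an energy cost to each violated parity check [2, 3]. The second is harder, because a neuron can only ask whether flipping itself would lower the energy. In coding theory this rule is the bit-flipping algorithm [4], and it corrects a linear number of errors when the checks form a sufficiently good sparse expander [5].

Chaudhuri and Fiete [6] used that fact to build Hopfield networks with exponentially many robust stable states. They also explained why dense checks should fail. A few errors randomize all the dense checks, after which about half of the *correct* neurons can lower the energy by flipping. They suggested that sparsity may be necessary, and left open which codes can be decoded by such dynamics.

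A code, however, has exponentially many checks, and each weighted selection of them gives a different landscape. Can a small selection make a code decode itself, even if the code has no sparse checks at all? We show that it can, for essentially every linear code and up to a constant fraction of the minimum distance.

## 2 Results

Let $C\subseteq\mathbb F_2^N$ be a nonzero linear code of minimum distance $d$. A *check* is a word $a\in C^\perp$, and its value on a state $x$ is the parity $\langle a,x\rangle\in\{0,1\}$. A *parity network* for $C$ has one neuron per coordinate and energy

$$E(x)=\sum_{a\in\mathcal A}w_a\langle a,x\rangle,\tag{1}$$

where $\mathcal A$ spans $C^\perp$ and the $w_a$ are positive integers. Its *size* is $|\mathcal A|$ and its *total weight* is $\sum_a w_a$. Its ground states are exactly the codewords. Repeating each check $w_a$ times gives the higher-order network of [6, S3].

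A *descent* is a sequence of single-neuron flips, none of which raises $E$. The network *corrects $t$ errors* if every maximal descent that starts within distance $t$ of a codeword is finite and ends at that codeword. This covers random asynchronous updates, steepest descent and adversarial update orders.

We assume that $C$ is *even*, meaning that all codewords have even weight. Any code becomes even after appending one parity bit or giving up one information bit. Logarithms are to base 2, and $N$ is sufficiently large. All proofs are in the Supplementary Information (SI).

### 2.1 Polynomial-size networks for general codes

**Theorem 1.** *There are absolute constants $c,\kappa>0$ such that every even linear code of length $N$ and distance $d\ge\log^4N$ has a parity network of size at most $N^\kappa$ that corrects $\lfloor cd\rfloor$ errors. Its weights have $O(N)$ bits.*

The radius is optimal up to the constant $c$. The content of the theorem is the bound on size. With all $|C^\perp|$ checks, one could simply use the energy $\operatorname{dist}(x,C)$ plus a large constant penalty on non-codewords.

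### 2.2 Unit-weight networks for dense algebraic codes

A strict descent takes no more flips than the total weight, so polynomial total weight gives a polynomial-size decoding circuit. Such circuits are not believed to exist for all codes. For the following families we do obtain polynomial total weight, and hence decoding in polynomially many flips.

**Theorem 2.** *Each of the following codes has a parity-check matrix with $N^{O(1)}$ rows, repetitions allowed, on which unweighted sequential bit flipping corrects $t$ errors in every order.*

*(a) Any even subcode of a binary alternant code (such as a BCH or Goppa code) defined over a field of size $N^{O(1)}$, with designed distance $\Delta\ge\log^5N$. Here $t=\Omega(\Delta/\log N)$.*

*(b) An infinite family of codes of rate at least $1/2-o(1)$ in which every nonzero check has weight $\Omega(N)$. Here $t=\Omega(N)$.*

The networks in (b) have exponentially many stable states with basins of linear radius, although every interaction involves a constant fraction of all neurons.

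### 2.3 Structure and dynamics of the network

The construction makes the descent run a decoding program. Three things stand in the way.

**There are no spare neurons.** The network treats a set of its own coordinates as erased, and reuses them as a workspace. It reads each of them through a check that involves no other workspace coordinate.

**There is no trusted initial state.** The errors may start the program at any instruction, with any memory contents. We therefore power the program from a *tank* of bits that is too large for the errors to drain. A bad start then costs at most one extra error.

**There are no negative weights.** This is the main obstacle. Let $v(x)$ be any list of checks, meant to signal that the program is running. Under (1), the mean energy on $\{v=0\}$ is at most the mean on any other level set of $v$. On average, then, the network prefers not to run the program.

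We escape this with many two-bit registers, each of which prefers to avoid one value. That value is a bent function of a few checks. The mean preference for $v=0$ is then concentrated on rare events, and it is overturned once the registers have relaxed. When the last data error disappears, all the rare events occur together. They switch the program off and erase the workspace.

A descent thus has up to three stages: the registers relax, the program corrects the data, and the workspace is restored. Correct neurons do flip along the way, as the argument of [6] predicts. We prove that too few data neurons do so for the codeword to be lost.

## 3 Discussion

The correspondence between codes and energy functions goes back to Sourlas [2] and to Bruck and Blaum [3]. To our knowledge, all earlier proofs that bit flipping on polynomially many checks corrects a linear number of errors rely on low-weight checks, as in [5, 6]. For checks of weight about $\sqrt N$, Tillich [7] obtained a worst-case radius of order $\sqrt N\log\log N/\log N$.

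The closest work in aim is that of Zumbrägel [8]. He asks how many rows a column-regular parity-check matrix needs for bit flipping to reach half the distance, and gives bounds for finite-geometry, Hamming and simplex codes. We allow irregular columns and lose a constant factor in radius, but obtain a polynomial bound on the number of distinct checks for general codes. For iterative erasure decoding, the analogous general bounds of Schwartz and Vardy [9] are exponential. For linear-programming decoding, the threshold is zero once the minimum check weight grows with $N$ [10, Lemma 3.1]. Theorem 2(b) shows that bit flipping has no such restriction.

Several ingredients are borrowed. Simulating computation by descent, with widely separated energy scales and a binary clock, is standard for local search and symmetric networks [11, 12]. Those simulations use auxiliary units and a prepared initial state, neither of which is available here. Paths that interpolate between well-separated addresses appear in hardness reductions such as [13]. The vector-valued bent function is a standard one [14]. Counting errors by the rank of a syndrome matrix goes back to Peterson [15], and such matrices were used for algebraic curves in [16].

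Our results are existence theorems with very large constants. They concern higher-order interactions and are not a proposal for a biological circuit. They also leave open whether sparsity becomes necessary when only $O(N)$ checks are allowed, and whether the radius can approach $d/2$ at polynomial size.

# Supplementary Information

S1 states a general theorem. S2–S5 build the parts of the network, and S6 assembles them and proves the theorem. S7 and S8 deduce Theorems 1 and 2.

## S1 Notation and the general theorem

Write $u_i$ for a unit vector, $|x|$ for Hamming weight and $[\,\cdot\,]$ for an indicator. Every energy below is a function of checks, so we may take the target codeword to be $0$. Since $C$ is even, $\pi(x)=|x|\bmod2$ is a check.

A function of checks has a Fourier expansion $f=\sum_{a\in C^\perp}\hat f(a)\chi_a$, where $\chi_a(x)=(-1)^{\langle a,x\rangle}$. Call $f$ *unfrustrated* if $\hat f(a)\le0$ for all $a\ne0$. In that case

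$$f(x)-f(0)=\sum_{a\ne0}2|\hat f(a)|\,\langle a,x\rangle .\tag{2}$$

Call $f$ *concise* if it is a sum of $N^{O(1)}$ integer-valued functions, each depending on $O(\log N)$ checks. A concise function has $N^{O(1)}$ nonzero coefficients. They have a common denominator $N^{O(1)}$ and are at most $\max|f|$ in absolute value.

Split the coordinates into a *workspace* $W$ and *data* $D$. The *data error* of $x$ is $e=x|_D$. A *data check* is a check that vanishes on $W$.

**Definition 1.** A *locator of radius $\rho$* is an acyclic flowchart with $N^{O(1)}$ nodes, a read-only *guess* of $\nu$ bits, and $S$ scratch bits, which it begins by clearing. Each node may branch on one data check, guess bit or scratch bit, and may flip one scratch bit. Each exit either passes or names a coordinate of $D$. Whenever $|e|\le\rho$, we require that any named coordinate lies in the support of $e$, and that some guess names a coordinate if $e\ne0$.

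**Theorem 3.** *There is an absolute constant $A$ with the following property. Let $C$ be even, and let $t,J$ be positive integers with*

$$J\ge At\log(N/t),\qquad t^3\ge AJ^2\log N.\tag{3}$$

*Suppose that $|W|=258J+2$, that every nonzero codeword has more than $6t$ ones outside $W$, and that there is a locator of radius $3t$ with $\nu+S\le15J$. Then $C$ has a parity network of size $N^{O(1)}$ and total weight $2^\nu N^{O(1)}$ that corrects $t$ errors.*

The exponents depend only on the exponent in the size of the locator. Since $6t<N$, condition (3) gives $J\ge At$. It also gives $t\ge\log N\cdot\log^2(N/t)$, and therefore $\log N=o(t)$.

The construction is random. We use finitely many events of probability $1-o(1)$, and fix an outcome in which all of them hold. Several union bounds run over the data errors of weight at most $3t$, of which there are at most $(N/t)^{3t}\le2^{3J/A}$.

## S2 Registers

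No nonzero codeword is supported in $W$, so restriction maps $C^\perp$ onto $\mathbb F_2^W$. For each $i\in W$, independently choose a uniform check among those whose restriction to $W$ is $u_i$. Its value is the *register*

$$r_i(x)=x_i+P_i(e),$$

where $P_i$ is linear. Flipping $i\in W$ changes $r_i$, and changes no other register and no data check. Flipping $i\in D$ adds the fixed vector $P(u_i)$ to the registers.

Group the registers as $v\in\mathbb F_2^2$ and, for $1\le j\le J$, as $y_j\in\mathbb F_2^2$ and $z_j\in\mathbb F_2^{256}$. Let each $g_j(x)\in\mathbb F_2^{16}$ consist of 16 further independent uniform data checks.

**Claim 1.** *Fix words whose data errors are linearly independent and are supported together on at most $6t$ coordinates. The values on these words of all registers and all bits of the $g_j$ are independent and uniform.*

*Proof.* The data checks form the dual of the punctured code $C|_D$. No nontrivial combination of the given data errors lies in $C|_D$. Hence a uniform data check takes independent uniform values on them. Each register is a fixed check plus an independent uniform data check. ∎

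## S3 The leading term of the energy

Identify $\mathbb F_2^2$ with $\mathbb F_4$ and $\mathbb F_2^{16}$ with $\mathbb F_4^8$, and put $\phi(g)=\sum_{s=1}^4g^{(s)}g^{(s+4)}$. The *forbidden value* of $y_j$ is $\phi(g_j)$, and the forbidden value of $v$ is $0$. Define

$$b_j=[y_j=\phi(g_j)],\qquad B=\sum_jb_j,\qquad p(y,z)=2^{13}[y=0]+5(260-|y|-|z|).$$

Note that $10\le p<2^{14}$. The leading term of the energy is $H=\sum_jh_j$, where

$$h_j=\begin{cases}8b_j,&v\ne0,\\ 4b_j+1-[g_j=0]\,p(y_j,z_j),&v=0.\end{cases}\tag{4}$$

The function $H$ is concise and is at most $8J$.

**Claim 2.** *$H$ is unfrustrated.*

*Proof.* First regard $v,g,y,z$ as free variables, and write

$$h=2+(2-[v=0])(4b-1)-[v=0][g=0]\,p(y,z).$$

We have $4b-1=\sum_\psi\psi(y)\psi(\phi(g))$, summed over the nontrivial additive characters $\psi$ of $\mathbb F_4$. Each $\psi\circ\phi$ is the sign of a nondegenerate bilinear form on $\mathbb F_2^8\times\mathbb F_2^8$, so all its Fourier coefficients are $\pm2^{-8}$. The coefficients of $(2-[v=0])(4b-1)$ are therefore at most $2^{-7}$ in absolute value.

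The term $-2^{13}[v=0][g=0][y=0]$ contributes $-2^{-7}$ to every character of the 20 variables $(v,g,y)$. What remains is minus a product of functions with nonnegative coefficients. So every nonconstant coefficient of $h$ is nonpositive. Substituting checks for the variables, and summing over $j$, preserves this. ∎

**Claim 3.** *With probability $1-o(1)$, at most $2^{-15}J$ of the $g_j$ vanish on any word with $0<|e|\le3t$. Consequently, for $|e|\le3t$,*

$$H=8B\ \text{ if }v\ne0;\qquad H>J/2\ \text{ if }v=0,\ e\ne0;\qquad H<0\ \text{ if }v=0,\ e=0.\tag{5}$$

*Proof.* For fixed $e\ne0$, Claim 1 shows that the number of vanishing $g_j$ is binomial with mean $2^{-16}J$. It exceeds twice its mean with probability at most $\exp(-2^{-16}J/3)$. A union bound finishes the first assertion when $A$ is large. The second case of (5) follows from $p<2^{14}$. In the third case all $g_j$ vanish, so each $h_j\le-5$. ∎

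Let $H^1$ and $H^0$ be the sums over $j$ of the first and second expressions in (4), evaluated regardless of $v$. Call a word *typical* if each of these sums is within $t/40$ of its mean under uniform $(g_j,y_j,z_j)$. On typical words, $H$ lies in one of two fixed intervals of length $t/20$.

**Claim 4.** *With probability $1-o(1)$, the following holds for every walk of at most $33J$ flips from $0$. Any $\lceil t/2\rceil$ words on the walk that satisfy the hypothesis of Claim 1 include a typical word.*

*Proof.* It suffices to treat walks of exactly $33J$ flips. There are at most $2(2N)^{33J}$ choices of a walk and a set of times. Fix one choice. By Claim 1 and Hoeffding's inequality, the chosen words are atypical independently, each with probability at most $4\exp(-c_0t^2/J)$ for an absolute $c_0>0$. By (3), the probability that all are atypical is at most

$$\exp\left(-\frac{c_0t^3}{4J}\right)\le\exp\left(-\frac{c_0A}{4}J\log N\right).$$

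For large $A$ this beats the number of choices. ∎

## S4 A decoding program that can start anywhere

Reserve $m=O(\log N)$ of the $256J$ registers in the $z_j$ as *control* registers, with $m$ to be fixed in S5. The rest are *memory*. The memory contains a *tank* of $240J$ bits, a *counter* of $\nu$ bits, the $S$ scratch bits and a dummy bit. Write $\bar x$ for the restriction of $x$ to the data and memory coordinates. Memory registers and data checks depend only on $\bar x$.

The program is a directed graph. Each edge has a *label*, which is one data or memory coordinate. It may also have a *guard*, which prescribes the value of one memory register or data check. An edge is *enabled* if it has no guard or its guard holds.

A *configuration* is a pair $(\alpha,\bar x)$ with $\alpha$ a node. A *step* follows an enabled edge out of $\alpha$ and flips its label. Edges with nothing else to flip are labelled by the dummy bit.

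A *round* starts at the node $o=\delta_1$ and has three parts.

1. **Decrement.** At $\delta_k$, for $1\le k\le\nu$, flip counter bit $k$, which has place value $2^{k-1}$. If it was 1, go to part 2. Otherwise go to $\delta_{k+1}$. The node $\delta_{\nu+1}$ has one edge for each tank register. That edge is enabled when the register is 0, flips it, and leads to part 2.
2. **Locate.** Run the locator with the counter as its guess. If it passes, return to $o$. If it names $i$, go to a node $\alpha_i$.
3. **Correct.** From $\alpha_i$, follow a chain of unguarded edges. First flip the data coordinate $i$. Then flip every tank and counter coordinate $k$ with $P_k(u_i)=1$, taking the tank from left to right. Finally return to $o$.

A complete chain in part 3 leaves the tank and counter registers unchanged. We record three further properties:

- The number of nodes is at most some $M=N^{O(1)}$ that does not depend on the random choices or on $m$.
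- At most two edges share a tail and a label, and two such edges are never enabled together.
- The program can stop only at $\delta_{\nu+1}$, when the tank has no zeros.

**Claim 5.** *There is an integer function $\Phi(\alpha,\bar x)$ with $|\Phi|\le2^\nu N^{O(1)}$ that decreases at every step from every configuration. For fixed $\alpha$, it is a sum of integer-valued functions of single registers.*

*Proof.* Define the *charge* of a configuration to be

$$(\text{value of the counter})+2^\nu(\text{number of zeros in the tank})-\operatorname{debt}(\alpha).$$

The debt is $2^{k-1}$ at $\delta_k$, for $1\le k\le\nu+1$, and is zero elsewhere. At a node of part 3, evaluate the counter and tank as they will be after the remaining flips of the chain.

An edge into $o$ lowers the charge by one, and every other edge preserves it. The other edges form an acyclic graph, so some height function $\eta$ with values in $\{0,\dots,M-1\}$ decreases along them. Take $\Phi=M\cdot\text{charge}+\eta(\alpha)$. ∎

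**Claim 6.** *With probability $1-o(1)$, the following holds. Start the program at any node, from any word with $|e|\le3t-2$ and $|x|\le35J$. Then $|e|\le3t-1$ throughout every run, and the program can stop only with $e=0$.*

*Proof.* By Claim 1, Hoeffding's inequality and a union bound, we may assume that $P(e')$ has at least $40J$ zeros in each half of the tank whenever $|e'|\le3t$. For $e'=0$ this is automatic.

Let $x$ and $e$ denote the initial values. Before it first reaches $o$, the program flips at most one data coordinate. We claim that it reaches $o$ with at least $5J$ zeros in the tank.

If it does not start partway through a chain of part 3, the tank initially has at least $80J-35J$ zeros and loses at most one. Suppose instead that it starts partway through the chain for $i$. On arrival at $o$, the tank equals $x+P(e)$ on an initial segment and $x+P(e+u_i)$ on the rest. One half of the tank lies wholly in one of these segments, and that half has at least $40J-35J$ zeros.

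From then on the locator is always entered at its start, with $|e|\le3t-1$. So every data flip removes an error. Any $2^\nu$ consecutive rounds try every guess and use one zero of the tank. They therefore remove at least one error if any remain. Since $5J>3t$, the data error vanishes before the zeros run out. ∎

## S5 Embedding the program in a landscape

Define the *address* of a word by

$$q(x)=r_{\rm control}(x)+L\,r_{\rm memory}(x)\in\mathbb F_2^m,$$

where $L$ is a uniform random binary matrix. Each bit of $q$ is a check. A control flip changes one bit of $q$. Flips in $v$ or the $y_j$ change neither $q$ nor $\bar x$.

Give each node $\alpha$ an independent uniform address $q_\alpha\in\mathbb F_2^m$. For a suitable $m=O(\log N)$ divisible by 3, the following holds with probability $1-o(1)$.

> **Separation.** Let $I$ be an interval of at least $m/3$ positions, and let $f$ be a word supported on at most three data or memory coordinates. If $q_\alpha+q_{\alpha'}+q(f)$ has weight at most one on $I$, then $\alpha=\alpha'$ and $f=0$.

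Indeed, the sum is uniform in every other case. This is clear if $\alpha\ne\alpha'$. It follows from Claim 1 if $f$ has a nonzero data part, and from the choice of $L$ for any other $f\ne0$. So the failure probability is at most $m^2M^2(N+1)^3(m+1)2^{-m/3}$.

Let $\varepsilon$ be an edge from $\alpha$ to $\beta$ with label $i$, and let $0\le k\le m$. Define $q_{\varepsilon,k}$ to equal $q_\beta$ on the first $k$ positions and $q_\alpha+q(u_i)$ on the rest.

**Definition 2.** A word $x$ is *on track toward $\beta$* if there are such an $\varepsilon$ and $k$ with $q(x)=q_{\varepsilon,k}$ and, in case $k\le2m/3$, with $\varepsilon$ enabled at $\bar x+u_i$. The *configuration* of $x$ is then $(\beta,\bar x)$.

In particular, every word with address $q_o$ is on track. The next claim shows, among other things, that the configuration is well defined.

**Claim 7.** *Let $x,x'$ be on track toward $\beta,\beta'$.*

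*(i) If they are equal or differ in one control coordinate, then $\beta=\beta'$.*

*(ii) If they differ in one data or memory coordinate, then one of their configurations follows from the other by a step.*

*Proof.* Take witnesses $(\varepsilon,k)$ and $(\varepsilon',k')$, with tails $\alpha,\alpha'$ and labels $i,i'$. Put $f=\bar x+\bar x'$, so that $|f|\le1$. The vector $q(x)+q(x')+q(f)$ has weight at most one.

The cuts $k,k'$ divide the positions into three intervals. One of them, $I$, has length at least $m/3$. On $I$, the address $q(x)$ equals either $q_\beta$ (*head type*) or $q_\alpha+q(u_i)$ (*tail type*). Tail type occurs only when $k\le2m/3$, so the guard condition then holds. The same applies to $x'$. We apply Separation in each case.

- If both have head type, then $\beta=\beta'$ and $f=0$.
- If both have tail type, then $\alpha=\alpha'$ and $u_i+u_{i'}+f=0$. Hence $f=0$ and $i=i'$. Both edges are enabled at the same word, so they coincide and $\beta=\beta'$.
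- If $x$ has head type and $x'$ has tail type, then $\beta=\alpha'$ and $f=u_{i'}$. The edge $\varepsilon'$ is enabled at $\bar x$, and takes $(\beta,\bar x)$ to $(\beta',\bar x')$. The remaining case is symmetric.

When $f=0$ only the first two cases can occur, and when $f\ne0$ only the mixed cases can. ∎

Define

$$F(x)=\begin{cases}(m+1)\,\Phi(\beta,\bar x)+|q(x)+q_\beta|,&x\text{ on track toward }\beta,\\ F_0+2\,|q(x)+q_o|+\pi(x),&x\text{ off track},\end{cases}$$

where the integer $F_0\le2^\nu N^{O(1)}$ exceeds all on-track values.

This function is concise. To see this, fix a value of $q$. By Separation on the last $m/3$ positions, all pairs $(\varepsilon,k)$ with $k\le2m/3$ that give this value share a tail and a label. So whether $x$ is on track, and toward which node, is determined by $q$ and at most two guards. Now sum over the $2^m=N^{O(1)}$ values of $q$ and use Claim 5.

A data flip changes the registers and the forbidden values of S3, so the registers must be positioned before it is made. For this we use the concise function

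$$R(x)=\sum_{i\in D}[q(x)=q_{\alpha_i}]\,\Bigl(B(x+u_i)+[v(x+u_i)=0]\Bigr).$$

## S6 The network and its error-correcting dynamics

*Proof of Theorem 3.* Let $G$ be a positive integer combination of

$$B\pi,\quad F,\quad R,\quad|v|,\quad\pi$$

that orders words lexicographically by these five quantities. It is concise and can be chosen with $|G|\le2^\nu N^{O(1)}$. Put

$$G'=G-4[v=0]\sum_a|\hat G(a)|\chi_a,\qquad K=-[v=0](2-\pi).$$

The function $4[v=0]$ is a sum of four characters, one of which is trivial. Hence $G'$ is unfrustrated, and it agrees with $G$ wherever $v\ne0$. The function $K$ is also unfrustrated. Set

$$E=4TH+TK+G',$$

where the integer $T\le2^\nu N^{O(1)}$ exceeds $\max G'-\min G'$. Then $E$ orders words first by $H$, then by $K$, and then, among words with $v\ne0$, by $G$.

Neighboring words have opposite values of $\pi$. If either has $v=0$ they differ in $K$, and otherwise they differ in $G$. Thus neighbors never tie, and all descents are finite.

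Apply (2) and clear denominators. Then multiply all weights by $N+1$ and add a basis of $C^\perp$ with unit weights. This changes no comparison between neighbors, and gives a parity network with the required size and total weight.

Consider a maximal descent from a word of weight at most $t$. Since $H$ never increases, the descent passes in order through the stages $H>0$, $H=0$ and $H<0$. The first two may be empty.

**Stage 1: $H>0$.** We first bound the length of this stage. While $H$ is constant, $K$ cannot increase. A flip that preserves both $H$ and $K$ joins two words with $v\ne0$ and the same $B>0$, so it must change $\pi$ from 1 to 0. Since $K\in\{0,-1,-2\}$, the descent visits at most four words at each positive value of $H$. The stage therefore uses at most $32J$ flips, including the flip that leaves it. Together with the initial errors, these form a walk of at most $33J$ flips from $0$.

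Next we bound the damage to the data. Suppose these flips touch $t$ distinct data coordinates that were initially correct. For each of the first $t$ such coordinates, take the word just after its first flip. The data errors of these $t$ words are triangular, hence independent, and are supported together on at most $2t$ coordinates.

All but possibly the last of these words have $H>0$. The number of typical ones is therefore at most

$$4\cdot2\,(t/20+1)+1\le t/2.$$

This contradicts Claim 4. Hence $|e|<2t$ throughout the stage and on leaving it.

The descent cannot stop in this stage:

- If $v\ne0$, some $b_j=1$, and flipping a bit of $y_j$ lowers $H$.
- If $v=0$ and some $j$ has $b_j=1$ and $g_j\ne0$, the same flip lowers $H$.
- Otherwise $v=0$, and $e\ne0$ by (5). Claim 3 gives $B\le2^{-15}J$. Flipping a bit of $v$ then lowers $H$ from above $J/2$ to $8B$.

**Stage 2: $H=0$.** We show inductively that $|e|\le3t-1$. While this holds, (5) applies to the current word and to all its neighbors. Thus $v\ne0$ and $B=0$, and a flip that leaves the stage leads to $e=0$, $v=0$. Flips within the stage are ordered by $(F,R,|v|,\pi)$. Control and memory flips preserve $H=0$.

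A flip between two off-track words changes $F$ by an odd amount, so it must lower $F$. Hence at most $2m+2$ flips occur before the word is on track or the stage ends. Up to that point,

$$|e|\le2t+2m+2\le3t-2\qquad\text{and}\qquad|x|\le33J+2m+2\le35J.$$

Once on track, the word stays on track for the rest of the stage, because $F$ cannot increase. By Claim 7, each flip preserves the configuration, advances it by a step, or moves it back by a step. A backward move would raise $F$ by at least $(m+1)-m$. The configurations therefore follow a run of the program, and Claim 6 gives $|e|\le3t-1$. This completes the induction.

The descent cannot stop in this stage either. If the word is off track, a control flip toward $q_o$ lowers $F$. If it is on track toward $\beta$, there are four cases.

- *The address differs from $q_\beta$.* Correct the first position at which they differ. The word stays on track and $F$ falls.
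- *The address is $q_\beta$, and an edge out of $\beta$ with a memory label is enabled.* Flip that label. The new word is on track with $k=0$, and $F$ falls by Claim 5.
- *The address is $q_\beta$ and $\beta=\alpha_i$.* If $R=0$, flipping $i$ keeps $H=0$ and lowers $F$ in the same way. If $R>0$, one of the two-bit registers $v,y_1,\dots,y_J$ holds the unique value that would be forbidden after flipping $i$. This value has two neighbors in $\mathbb F_2^2$, and at most one of them is forbidden now. Moving to one that is not lowers $R$ and preserves $H$ and $F$.
- *The address is $q_\beta$ and no edge out of $\beta$ is enabled.* Then $e=0$ by Claim 6, and $R=0$ at this address. If $|v|=2$, flipping a bit of $v$ lowers $|v|$ and preserves $H$, $F$ and $R$. If $|v|=1$, flipping its nonzero bit makes $H<0$.

**Stage 3: $H<0$.** Now $e=0$ and $v=0$. By (5), flipping a data coordinate or a bit of $v$ would give $H\ge0$, so neither happens.

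Since $e=0$, each register equals its own coordinate. Changing a bit of $y_j$ or $z_j$ from 1 to 0 raises $p$ by at least 5 and changes $4b_j$ by at most 4. It therefore lowers $H$, and the reverse flip raises $H$. The descent clears the remaining ones and ends at $x=0$. ∎

## S7 General codes

When $d=o(N)$, the workspace required by (3) can be much larger than $d$. It can still be erased, for the familiar reason that codes tolerate random erasures far beyond their distance.

Put $t=\lfloor cd\rfloor$, $J=\lceil At\log(N/t)\rceil$ and $n_W=258J+2$, where $c>0$ is a small absolute constant. Since $d\ge\log^4N$, condition (3) holds for large $N$.

**Claim 8.** *Some set $W$ of size $n_W$ leaves more than $6t$ ones of every nonzero codeword outside it.*

*Proof.* Let $\theta=2n_W/N$. We have $n_W\le260At\log(N/t)$, so $\theta\le(t/N)^{1/2}$ when $c$ is small. Form $W'$ by including each coordinate independently with probability $\theta$. Then $|W'|\ge n_W$ with probability $1-o(1)$.

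Let $s=\lfloor(d-1)/2\rfloor$, so that $s-6t\ge d/4$. Suppose a nonzero codeword has at most $6t$ ones outside $W'$. Remove $s$ coordinates from its support, including all those outside $W'$, and call the remainder $U$. Then $U\subseteq W'$, and at least $s-6t$ of the removed coordinates lie in $W'$.

The set $U$ determines the codeword, since at most one codeword lies within distance $s$ of its indicator vector. The probability that such a codeword exists is therefore at most

$$\sum_U\theta^{|U|}\,2^s\theta^{s-6t}\le\exp(2n_W)\,2^{d/2}\,(t/N)^{d/8}.$$

The logarithm of this bound is at most $d/2-(1/8-800Ac)\,d\log(N/t)$. As $N/t\ge1/c$, this is at most $-d$ when $c$ is small. Take $W$ to be any $n_W$ coordinates of a successful $W'$. ∎

*Proof of Theorem 1.* It remains to give a locator. Divide $D$ into at most $3t$ blocks of length at most $\lceil N/3t\rceil$. A pattern $e'$ of weight at most $3t$ can be written as a list of $6t$ symbols, each of which is a position in the current block, "next block", or a blank. We use this list as the guess. It takes $\nu\le18t\log(N/t)\le15J$ bits.

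The locator passes unless the guess lists between 1 and $3t$ positions of $D$ in increasing order. Otherwise it scans the list once for each member $a$ of a basis of the data checks, and compares $\langle a,e'\rangle$ with $\langle a,x\rangle$. If all comparisons agree, it names the first position of $e'$. If not, it passes.

The scans keep $O(\log N)$ bits of state, which can be held in the index of the node. So the flowchart is acyclic, has polynomial size and has $S=0$. If $|e|\le3t$, agreement forces $e'=e$ by Claim 8. Theorem 3 now applies, and the weights have $\nu+O(\log N)=O(N)$ bits. ∎

## S8 Algebraic codes

**Claim 9.** *Suppose $D$ is divided into symbols of bounded length. Let $\Lambda(x)$ be a $k\times k$ matrix over $\mathbb F_{2^\mu}$, with $k\mu\le N^{O(1)}$, in which every bit of every entry is a data check. Suppose its rank equals the number of nonzero symbols of $e$ whenever that number is at most $3t+1$. Then there is a locator of radius $3t$ with $\nu=0$ and $S=O(k\mu)$, where the implied constant is absolute.*

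*Proof.* For each nonzero word $f$ supported in one symbol, test whether $\operatorname{rank}\Lambda(x+f)<\operatorname{rank}\Lambda(x)$. This holds exactly when $e$ equals $f$ on that symbol. In that case, name a coordinate in the support of $f$. If no test succeeds, pass.

It remains to compute ranks in small space. Write a matrix of rank $r$ as $\Lambda=UV$, with inner dimension $r$, and let $Z$ be a uniform $k\times k$ matrix. The nonzero eigenvalues of $\Lambda Z$, with multiplicity, are those of $VZU$. This is a uniform $r\times r$ matrix, and it is invertible with probability more than $1/4$.

So the number of nonzero eigenvalues of $\Lambda Z$ never exceeds $r$, and equals $r$ with probability more than $1/4$. Since $2^N(3/4)^{3N}<1$, there is a fixed list of $3N$ matrices $Z$ over which the maximum of this number equals $\operatorname{rank}\Lambda(x)$ for every $x$.

The number can be read from the characteristic polynomial. Berkowitz's formula [17] gives that polynomial as a product of $k$ Toeplitz matrices. Up to sign, their entries are $0$, $1$, diagonal entries of the input, or products (row)(submatrix)$^j$(column) of parts of the input, with $j<k$. Evaluating the formula by successive matrix–vector products takes polynomial time and stores $O(k)$ field elements. Entries of $\Lambda Z$ are recomputed from data checks when needed. Unrolling these fixed loops gives the flowchart. ∎

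With $\nu=0$, Theorem 3 gives polynomial total weight. Repeating each check according to its weight then gives the matrices of Theorem 2.

*Proof of Theorem 2(a).* There are distinct $\omega_i$ and nonzero $\lambda_i$ in $\mathbb F_{2^\mu}$, with $\mu=O(\log N)$, such that every codeword satisfies $\sum_ix_i\lambda_if(\omega_i)=0$ for all polynomials $f$ of degree at most $\Delta-2$.

Take $t=\lfloor c\Delta/\log N\rfloor$ and $J=\lceil A't\log N\rceil$, choosing first $A'\ge A$ large and then $c$ small. Condition (3) holds. Any set $W$ of $258J+2\le\Delta/2$ coordinates leaves more than $6t$ ones of each nonzero codeword outside it.

Put $f_W(X)=\prod_{i\in W}(X-\omega_i)$ and

$$\Lambda(x)_{ab}=\sum_ix_i\lambda_if_W(\omega_i)\,\omega_i^{a+b},\qquad0\le a,b\le3t.$$

The bits of these entries are data checks, because $|W|+6t\le\Delta-2$. If $|e|\le3t+1$, then $\Lambda=VQV^{\mathsf T}$, where $Q$ is an invertible diagonal matrix of order $|e|$ and $V$ is a Vandermonde matrix of full column rank. Hence $\operatorname{rank}\Lambda=|e|$. Claim 9 gives $S=O(t\log N)\le15J$, and Theorem 3 applies. ∎

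*Proof of Theorem 2(b).* Fix a large power of two $\mu$. By [18], there are curves over $\mathbb F_{2^\mu}$ with rational points $Q_1,\dots,Q_n,Q_\infty$ and genus $\gamma\le2^{1-\mu/2}n$, for arbitrarily large $n$. Write $\mathcal L$ for Riemann–Roch spaces. Consider the code

$$\Bigl\{x\in\mathbb F_{2^\mu}^n:\ \sum_ix_if(Q_i)=0\ \text{ for all }f\in\mathcal L(\lfloor n/2\rfloor Q_\infty)\Bigr\}.$$

By the standard Goppa bounds, it has dimension at least $n/2-1$, distance at least $\lfloor n/2\rfloor-2\gamma+2\ge n/4$, and dual distance at least $n/2$.

Let $C$ be its binary expansion in a fixed basis, of length $N=\mu n$. The constraint $f=1$ makes $C$ even. Every binary check has the form $x\mapsto\operatorname{Tr}\sum_ix_if(Q_i)$, so every nonzero check has weight at least $n/2$.

Choose $J$ between $n/4000$ and $n/3000$ such that $\mu$ divides $258J+2$. This is possible because $129$ is odd. Let $W$ consist of $258J+2$ bits forming a set $W'$ of whole symbols, so that $|W'|\le n/10$. Take $t=\lfloor cn\rfloor$, with $c$ small in terms of $\mu$ and $A$. Then (3) holds, and every nonzero codeword has at least $n/4-n/10>6t$ ones outside $W$.

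Put $\ell=3t+2\gamma$. Choose bases $(f_a)$ and $(f'_b)$ of

$$\mathcal L(\ell Q_\infty)\qquad\text{and}\qquad\mathcal L\Bigl((\ell+|W'|)Q_\infty-\sum_{i\in W'}Q_i\Bigr).$$

By Riemann–Roch, both spaces have dimension $3t+\gamma+1$. Each takes arbitrary prescribed values on any $3t+1$ points $Q_i$ with $i\notin W'$, because $\ell-(3t+1)=2\gamma-1$. Define

$$\Lambda(x)_{ab}=\sum_ix_i\,f_a(Q_i)\,f'_b(Q_i).$$

Since $2\ell+|W'|\le\lfloor n/2\rfloor$, the bits of these entries are data checks. As in part (a), $\Lambda$ factors through the diagonal matrix of nonzero error symbols. When there are at most $3t+1$ of them, both outer factors have full rank, so $\operatorname{rank}\Lambda$ is their number.

Claim 9 gives $S=O(\mu(t+\gamma))$. This is at most $15J$ when $\mu$ is large and $c$ is small, so Theorem 3 applies with $t=\Omega(N)$. ∎
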